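# Exact Refinement Thresholds for Bayesian Histogram Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how fast the partition of a Bayesian histogram filter must be refined for the filter to approach the exact posterior of a scalar location parameter. With $\kappa_n$ cells at time $n$, the total variation error vanishes in mean exactly when $\kappa_n/\sqrt n\to\infty$. The threshold for almost sure convergence is higher, at $\sqrt n\log\log n$. The gap comes from jumps that remain at old cell boundaries. For every schedule with $\kappa_n/\sqrt n\to\infty$, we show that the upper limit of the error is almost surely $\tanh\sqrt{I\beta/8}$, where $I$ is the Fisher information and $\beta$ is an explicit index of the schedule. We also characterize, through their binary expansions, the parameter values at which the filter converges in probability. All the convergence criteria hold for dependent, non-Gaussian measurements. Finally, interpolating log-weights when cells are split removes both the extra factor and the exceptional parameter values.**

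## I. Introduction

Consider a location parameter $\theta\in[0,1)$ observed through

$$x_n=\theta+z_n, \tag{1}$$

where the law of the noise $z_n$ may depend on earlier measurements. A histogram filter keeps a piecewise-constant belief about $\theta$, uses each measurement once, and occasionally halves its cells. De, Ribeiro, Moran and Koditschek [1] analyze this filter when the number of cells grows exponentially in time. Assuming that the Bayes update contracts the mean-squared error (MSE), they conclude that the MSE converges to a neighborhood of zero.

When a cell is split, both halves inherit its height, because the old measurements are no longer available. The jump that the belief has built up at each old boundary is therefore carried forward, while the posterior becomes narrower and narrower. We ask whether these jumps matter. For which schedules, and at which values of $\theta$, does the filter recover the exact posterior?

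### A. Brief Literature Survey

Histogram filters are a standard tool in robot localization [2]. Kalogerias and Petropulu [3] prove convergence of grid filters as a grid that is held fixed during the run is made finer. Grids that change during the run appear in [1], [4] and [5]. Bhattacharya and Wilson [4] fill in new grid points by linear interpolation on the log scale, but their error analysis sets aside the addition of points.

Recent work compares other recursive approximations with the exact posterior. Online Bernstein–von Mises theorems give sufficient conditions under which Gaussian approximations converge in total variation, with mini-batches [6] or in one pass after a warm start [7]. Ohn [8] converts the tracking error of an approximate posterior into a regret bound. We know of no necessary and sufficient condition for a refining grid filter, and of no exact formula for its limiting error.

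Our notion of convergence is modeled on the merging of opinions of Blackwell and Dubins [9]. The probabilistic mechanism is related to the maximal gain of a random walk over runs of heads (see Frolov [10]), and our series test resembles Prokhorov's criterion for the strong law [11]. The inequality that produces the hyperbolic tangent is known from the theory of Hilbert's projective metric (see [12]).

### B. Organization and Contributions

Sections II and III define the model and the filter. Our contributions are the following.

(a) Theorem 15 gives necessary and sufficient conditions on the schedule for convergence in mean, in probability at a given $\theta$, and almost surely. When the Fisher information is constant, it also gives the exact upper limit of the error.

(b) Section V-A evaluates these conditions. The resulting thresholds are:

| The total variation error tends to zero | Threshold |
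|---|---|
| in mean | $\kappa_n\gg\sqrt n$ |
| in probability, at almost every $\theta$ | $\kappa_n\gg\sqrt{n\log\log n}$ |
| almost surely, at almost every $\theta$ | $\kappa_n\gg\sqrt n\,\log\log n$ |
| in probability, at every non-dyadic $\theta$ | $\sum_n\kappa_n^{-2}<\infty$ |
| in probability, at a dyadic $\theta\in(0,1)$ | no schedule suffices |

(c) Section V-B shows that with an interpolation step of the kind used in [4], $\kappa_n\gg\sqrt n$ gives almost sure convergence at every $\theta\in(0,1)$.

## II. Model Assumptions

The prior is uniform on $[0,1)$. We write $\mathsf P_\theta$ for the law given $\theta$, $\mathsf P$ for the joint law of $\theta$ and the measurements, and $\mathcal F_n:=\sigma(x_1,\dots,x_n)$. Given $\theta$ and $\mathcal F_{n-1}$, the noise $z_n$ has a known $\mathcal F_{n-1}$-measurable density $f_n$ on $\mathbb R$. We assume that, for constants $\sigma$ and $B$,

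1) $f_n$ has mean zero and variance at most $\sigma^2$, and
2) $f_n$ is positive and $C^2$, with $|(\log f_n)''|\le B$.

Examples are Gaussian, logistic and finite-variance Student noise, and the equal-variance Gaussian mixtures simulated in [1]. Each may be rescaled by a factor that depends on the past and stays in a compact subset of $(0,\infty)$. These assumptions replace the bounded measurements and the contraction hypothesis of [1].

Define

$$\lambda_n(u):=\log f_n(x_n-u),\qquad s_n:=\lambda_n'(\theta),\qquad S_n:=\sum_{i\le n}s_i .$$

Thus $|\lambda_n'(u)-s_n|\le B|u-\theta|$. Let $I_n:=\mathsf E_\theta[s_n^2\mid\mathcal F_{n-1}]$ be the Fisher information of $f_n$, and let $\mathcal I_n:=\sum_{i\le n}I_i$. The exact posterior is $p_n\propto\exp\sum_{i\le n}\lambda_i$.

We use the same symbol for a density and its measure, and $d_{\rm tv}$ is half the $\mathcal L_1$ distance. The letters $c$ and $C$ denote positive constants that may change from line to line.

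### A. Bounds on the Scores

**Lemma 1.** *Let $L(t):=\lambda_n(\theta+t)-\lambda_n(\theta)$ and $a:=1/(8\sigma^2+2)$. Take expectations under $\mathsf P_\theta$ given $\mathcal F_{n-1}$, and put $\psi_n(t):=\log\mathsf E\,e^{ts_n}$. Uniformly in $n$ and in the past:*

1) *$\psi_n(t)\le Bt^2/2$ for all $t$. Hence $\mathsf Es_n=0$, $I_n\le B$, and $\psi_n''(t)=I_n+O(|t|)$ for $|t|\le1$.*
2) *$\mathsf Ee^{2L(t)}\le e^{3Bt^2}$ for all $t$, and $\mathsf Ee^{L(t)/2}\le e^{-at^2}$ for $|t|\le1$.*
3) *For $|t|\le1$, $\mathsf EL(t)\le-2at^2$ and $\mathsf EL(t)=-I_nt^2/2+O(|t|^3)$. Hence $I_n\ge4a$.*

*Proof.* We have $|L(t)-ts_n|\le Bt^2/2$ and $\mathsf Ee^{L(t)}=1$. These give the bound on $\psi_n$, and then the first bound in 2). The bound on $\psi_n$ also controls $\mathsf E|s_n|^3e^{|s_n|}$, and thus $\psi_n'''$ on $[-1,1]$.

Let $f=f_n$, $g=f(\cdot-t)$ and $\varrho=\int\sqrt{fg}=\mathsf Ee^{L(t)/2}$. By Cauchy–Schwarz,

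$$t^2=\Big(\int(z-\tfrac t2)(g-f)\,\mathrm dz\Big)^2\le\int(\sqrt g-\sqrt f)^2\int 2(z-\tfrac t2)^2(f+g)\le(1-\varrho)(8\sigma^2+2t^2).$$

This completes 2). The inequality in 3) follows by Jensen's inequality. The expansion follows by expanding $\mathsf Ee^{L(t)}=1$ to second order in $L(t)$. □

From now on, $0<I_-\le I_+$ are any constants with $I_-\le I_n\le I_+$ for all $n$. For i.i.d. noise both may be taken equal to the Fisher information $I$.

Let $a_i$ be deterministic with $\sum a_i^2\le w$, and let $M^*:=\max_n|\sum_{i\le n}a_is_i|$. Lemma 1 and the maximal inequality for exponential supermartingales give

$$\mathsf P_\theta(M^*>t)\le2e^{-t^2/(2Bw)},\qquad\mathsf E_\theta e^{tM^*}\le3e^{Bt^2w}. \tag{2}$$

In particular, $\mathsf E_\theta e^{M^*}\to1$ as $w\to0$. For sums that start after time $N$, the same bounds hold given $\mathcal F_N$.

### B. The Exact Posterior

We need a strong form of the Bernstein–von Mises theorem, and include the standard argument because the measurements are dependent. Let $\widehat\theta_n:=\theta+S_n/\mathcal I_n$, and let $\varphi_n$ be the normal density with mean $\widehat\theta_n$ and variance $1/\mathcal I_n$.

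**Proposition 2.** *Let $\theta\in(0,1)$. Then, $\mathsf P_\theta$-almost surely, $p_n/\varphi_n\to1$ uniformly on $|u-\theta|\le n^{-0.4}$, and $d_{\rm tv}(p_n,\varphi_n)\to0$. Moreover, for all large $n$,*

$$p_n(u)\le C_0\sqrt n\,e^{-2c_0n(u-\widehat\theta_n)^2}\quad\text{for all }u, \tag{3}$$

*where $c_0$ and $C_0$ depend only on $\sigma$ and $B$.*

*Proof.* Let $L_i(t):=\lambda_i(\theta+t)-\lambda_i(\theta)$. On $[-1,1]$, the function $L_i(t)-ts_i$ is $B$-Lipschitz and bounded by $Bt^2/2$. Apply Azuma's inequality at the points of $n^{-2}\mathbb Z\cap[-1,1]$, and then the Borel–Cantelli lemma. Almost surely, uniformly in $|t|\le1$,

$$\sum_{i\le n}L_i(t)=tS_n+\sum_{i\le n}\mathsf E_\theta[L_i(t)\mid\mathcal F_{i-1}]+O(t^2n^{0.6}+n^{-1}).$$

By (2), also $|S_n|\le n^{0.55}$ eventually, so $\widehat t:=S_n/\mathcal I_n=O(n^{-0.45})$.

Now use part 3) of Lemma 1. For $|t|\le n^{-0.4}$, the sum equals $\mathcal I_n\widehat t^{\,2}/2-\mathcal I_n(t-\widehat t)^2/2+o(1)$. For the remaining $t$, it is eventually at most $-ant^2\le-an(t-\widehat t)^2/2$. Exponentiating and normalizing gives all the claims. □

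## III. Histogram Representations

**Definition 3** (Schedule)**.** The cells of *level* $k\ge0$ are the intervals $[j2^{-k},(j+1)2^{-k})\subset[0,1)$. Their endpoints are the *grid points* of level $k$. A *schedule* is a deterministic nondecreasing sequence $\kappa_n$ of powers of two. Measurement $n$ is processed at level $\log_2\kappa_n$. We write $\delta_n:=1/\kappa_n$, and $[u]_n$ for the center of the cell of that level containing $u$.

**Definition 4** (Filter)**.** The histogram filter and its error are

$$q_0:=1,\qquad q_n(u)\propto q_{n-1}(u)\,e^{\lambda_n([u]_n)},\qquad\Delta_n:=d_{\rm tv}(q_n,p_n).$$

This is the Bayes update followed by evaluation at cell centers, as in [1]. There, every cell is also raised to a fixed minimum height. Such a floor keeps a fixed mass away from $\theta$ and so rules out $\Delta_n\to0$. We set it to zero. No cell is ever emptied, since the likelihoods are positive.

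### A. The Resolution Limit

**Proposition 5.** *Let $\theta\in(0,1)$. If $\kappa_n/\sqrt n\not\to\infty$, there are $c>0$ and a deterministic subsequence along which, $\mathsf P_\theta$-almost surely, every histogram on the cells of time $n$ is eventually at distance at least $c$ from $p_n$. If $\kappa_n/\sqrt n\to\infty$, the distance from $p_n$ to its own cell averages tends to zero $\mathsf P_\theta$-almost surely.*

*Proof.* By Proposition 2 we may replace $p_n$ by $\varphi_n$. Rescale it to the standard normal density. If the rescaled cells have width at least $\eta$, then one of them meets $[1,3]$ in an interval of length at least $\min(\eta,1)$. The slope of the density is bounded away from zero there, which proves the first claim. If the rescaled width tends to zero, the cell averages converge in $\mathcal L_1$. □

We therefore assume until the end of Section IV that

$$\kappa_n/\sqrt n\to\infty. \tag{4}$$

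Under (4), any error that persists is caused by the recursion, since the representation itself is adequate.

### B. The Index of a Schedule

Let $N_r$ be the number of measurements processed at levels at most $r$. Put

$$v_k:=\sum_{n:\ \kappa_n=2^k}\delta_n^2,\qquad V(k,r):=\sum_{j=k}^rv_j,$$

with $v_k=0$ for $k<0$. By (4), $N_r=o(4^r)$ and $v_k\to0$.

**Definition 6** (Index and runs)**.** The *index* of the schedule is

$$\beta:=\inf\Big\{\varepsilon>0:\ \sum_{0\le k\le r}2^{k-r}e^{-\varepsilon/V(k,r)}<\infty\Big\}\in[0,\infty], \tag{5}$$

where the sum is over both $k$ and $r$, and $e^{-\varepsilon/0}=0$. A *run* of a non-dyadic $\theta$ is a maximal interval $R=[k,r]$ of positions at which its binary digits are equal. We write $V(R):=V(k,r)$.

If $[k,r]$ is a run and $k\ge2$, then $\theta$ lies within $2^{-r}$ of a grid point that first appears at level $k-1$. The measurements at the levels in $R$ add to the jump of $\log q_n$ at that point, and $V(R)$ measures the variance of their contribution.

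We will use Lévy's form of the Borel–Cantelli lemma [13]: a series of adapted $[0,1]$-valued variables and the series of their conditional means almost surely converge or diverge together.

**Proposition 7.** *For almost every $\theta$, the sum $\sum_Re^{-\varepsilon/V(R)}$ over the runs of $\theta$ converges if $\varepsilon>\beta$ and diverges if $0<\varepsilon<\beta$.*

*Proof.* The interval $[k,r]$ is a run with probability at most $2^{k-r}$. So the sum has finite mean when $\varepsilon>\beta$.

Given the earlier runs, the term of a run starting at $k$ has conditional mean $m_k:=\sum_{r\ge k}2^{k-r-1}e^{-\varepsilon/V(k,r)}\le1$. If $\varepsilon<\beta$, then $\sum m_k=\infty$. Runs start at the positions $k\ge2$ independently with probability $1/2$, so the sum of $m_k$ over starting positions diverges almost surely. Lévy's lemma completes the proof. □

## IV. Convergence of the Filter

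This section leads to Theorem 15. Lemmas 8–11 bound the error from above. Lemma 12 shows that a jump near $\theta$ can become visible in total variation, and Lemmas 13 and 14 produce such jumps.

### A. Upper Bounds

For $r\ge1$, call the times $4^r\le n<4^{r+1}$ *block* $r$. Write points of $[0,1)$ as $u=\theta+2^{-r}y$. Integrals in $y$ range over these points. Define

$$X_n(u):=\log\frac{q_n(u)}{p_n(u)}-\log\frac{q_n(\theta)}{p_n(\theta)},$$

so that $q_n\propto p_ne^{X_n}$. Let $d_i:=|u-\theta|$ if $[u]_i=[\theta]_i$, and $d_i:=\delta_i$ otherwise. Put

$$w:=\sum_{i\le4^{r+1}}d_i^2,\qquad\omega_r(\theta):=\sup_u\frac{w}{1+y^2}.$$

Finally, let $k=k_r(\theta,u)$ be the smaller of $r$ and the first level at which $\theta$ and $u$ lie in different cells.

**Lemma 8.** *For all $n$ in block $r$,*

$$|X_n(u)|\le M^*(u)+B\big(w+2|y|\sqrt w\big), \tag{6}$$

*where $M^*(u)$ is a maximum as in (2), over times up to $4^{r+1}$, with $|a_i|\le d_i\le2^{1-k}$. With $C_1:=1+2\sup_jv_j$, we also have*

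$$w\le W(k,r):=\inf_{l\ge0}\big[V(k-l,r+l)+C_14^{-l}\big]. \tag{7}$$

*Proof.* The $i$th term of $X_n(u)$ is $\lambda_i([u]_i)-\lambda_i(u)-\lambda_i([\theta]_i)+\lambda_i(\theta)$. Put $a_i:=[u]_i-u-[\theta]_i+\theta$. In both cases of the definition of $d_i$ we have $|a_i|\le d_i\le\delta_i$, and the term differs from $a_is_i$ by at most $Bd_i(d_i+|u-\theta|)$. Since $\sum d_i\le2^{r+1}\sqrt w$, (6) follows.

The points $\theta$ and $u$ share a cell of level $k-1$, so $d_i\le2^{1-k}$. Level $j$ has $4^jv_j$ measurements, so the levels below $k-l$ contribute at most $\frac43 4^{-l}\sup_jv_j$ to $w$. The levels above $r+l$ contribute at most $4^{r+1}4^{-(r+l+1)}=4^{-l}$. Each remaining level $j$ contributes at most $v_j$. □

**Lemma 9.** *The following hold.*

1) *$\int_0^1\omega_r(\theta)\,\mathrm d\theta\to0$.*
2) *If $\theta$ is not dyadic and $V(R)\to0$ along its runs, then $\omega_r(\theta)\to0$.*
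3) *If $\varepsilon>\beta$, then $\sum_{0\le k\le r}2^{k-r}e^{-\varepsilon/W(k,r)}<\infty$.*

*Proof.* 1) A level $j\le r$ separates $\theta$ from $u$ only if $|y|\ge y_j:=2^r\operatorname{dist}(\theta,2^{-j}\mathbb Z)$. It therefore contributes at most $v_j[(1+y_j^2)^{-1}+4^{j-r}]$ to $\omega_r(\theta)$. Integrating,

$$\int_0^1\omega_r\,\mathrm d\theta\le5\sum_{j\le r}2^{j-r}v_j+\sum_{j>r}\min(v_j,4^{r+1-j})\to0 .$$

2) Let $V^*(m)$ be the supremum of $V(R)$ over runs meeting $[m,\infty)$, counting $\{0\}$ as a run. It is bounded and tends to zero.

For $u\ne\theta$, let $j$ be the largest integer with $|u-\theta|\le2^{-j}$. Then $r-j\le1+\log_2^+|y|$. If $k<r$, a grid point of level $k$ lies within $2^{-j}$ of $\theta$, so the positions $k+1,\dots,j$ belong to one run. At most $2l+2+\log_2^+|y|$ other levels lie in $[k-l,r+l]$. If $k=r$, that interval has only $2l+1$ levels. In both cases, (7) gives

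$$w\le(2l+3+\log_2^+|y|)\,V^*(k-l)+C_14^{-l}\quad\text{for every }l .$$

With $l=0$, this makes $w/(1+y^2)$ uniformly small for large $|y|$. For bounded $y$ we have $k\to\infty$ uniformly as $r\to\infty$, because $\theta$ is not dyadic. Let $r\to\infty$ and then $l\to\infty$.

3) Choose $\gamma\in(0,1)$ with $\varepsilon':=\varepsilon(1-\gamma)/(1+\gamma)>\beta$. Given $(k,r)$, let $l\ge0$ be least such that $C_14^{-l}\le\gamma V(k-l,r+l)$. Then $W(k,r)\le(1+\gamma)V(k-l,r+l)$. If $l\ge1$, minimality also gives $W(k,r)\le C4^{-l}$. Splitting $\varepsilon$ as $\gamma\varepsilon+(1-\gamma)\varepsilon$, we get

$$2^{k-r}e^{-\varepsilon/W(k,r)}\le C\,4^le^{-c4^l}\cdot2^{(k-l)-(r+l)}e^{-\varepsilon'/V(k-l,r+l)} .$$

For each $l$, the sum of the last factor over $(k,r)$ is bounded by the series in (5) at $\varepsilon'$, plus a constant for the intervals with negative left endpoint. Since $\sum_l4^le^{-c4^l}<\infty$, the claim follows. □

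**Lemma 10.** *Let $\theta\in(0,1)$, and suppose $\omega_r(\theta)\to0$ along a sequence of blocks. Along the times in these blocks, both $\Delta_n$ and $\sqrt n\int u\,(q_n-p_n)\,\mathrm du$ tend to zero in $\mathsf P_\theta$-probability.*

*Proof.* The variables $2^r(\widehat\theta_n-\theta)$ are tight. By (3), for large $C$ and $n$, the bound $p_n(u)\le C2^re^{-c_0y^2}$ holds for all $u$ with probability as close to one as we wish. By (2), (6) and dominated convergence,

$$\mathsf E_\theta\int(1+|y|)\,e^{-c_0y^2}\big(e^{|X_n|}-1\big)\,\mathrm dy\to0 .$$

So $\int(1+|y|)\,p_n|e^{X_n}-1|\,\mathrm du\to0$ in probability. Both claims follow from $q_n\propto p_ne^{X_n}$. □

**Lemma 11.** *$\mathsf P$-almost surely, $\limsup_n\Delta_n\le\tanh\sqrt{I_+\beta/8}$.*

*Proof.* We may assume $\beta<\infty$. Fix $h>\sqrt{2I_+\beta}$ and $\varepsilon\in(0,1/2)$. Choose $\zeta\in(0,1)$ with $\beta':=(1-\zeta)^2h^2/(2I_+)>\beta$. A small constant $\bar\omega>0$ will be chosen below.

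*Step 1: central points.* For $n$ in block $r$, call $u'$ *central* if $\omega_r(u')\le\bar\omega$ and

$$p_n(u)\le C_\varepsilon2^re^{-c_04^r(u-u')^2}\quad\text{for all }u .$$

By (3), we can choose $C_\varepsilon$, independently of $\bar\omega$, so that the displayed condition eventually holds on a set of $p_n$-mass at least $1-\varepsilon/4$.

Let $\Omega_j:=\{u':\omega_r(u')\le\bar\omega\text{ for all }r\ge j\}$. By Proposition 7 and Lemma 9, these sets increase to a set of full measure. As $n\to\infty$, the martingale $p_n(\Omega_j)$ converges to $\mathsf P(\theta\in\Omega_j\mid\mathcal F_\infty)$, which increases to one with $j$. Hence, almost surely, the central points have $p_n$-mass at least $1-\varepsilon/2$ for all large $n$.

Let $A_r$ be the event that, at some time $n$ in block $r$, the central points have at least this mass and $\Delta_n>\tanh(h/4)+3\varepsilon$. Let $\tau$ be the first such time. It suffices to show that $\sum_r\mathsf P(A_r)<\infty$.

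*Step 2: placing $\theta$ where $q_\tau/p_\tau$ is small.* On $A_r$, take a quantile $t$ with $p_\tau(q_\tau/p_\tau<t)\le\varepsilon\le p_\tau(q_\tau/p_\tau\le t)$. Let $\mathcal G$ be the set of central points at which $q_\tau/p_\tau\le t$. Then $p_\tau(\mathcal G)\ge\varepsilon/2$. Since $\tau$ is a stopping time, $\theta$ has density $p_\tau$ given $\mathcal F_\tau$. Therefore

$$\mathsf P(A_r)\le(2/\varepsilon)\,\mathsf P(A_r,\ \theta\in\mathcal G). \tag{8}$$

On the event on the right, $p_\tau(X_\tau<0)\le\varepsilon$. Clip $X_\tau$ to $[0,h]$, call the result $\bar X$, and let $\bar q\propto p_\tau e^{\bar X}$. A set of $p_\tau$-mass $m$ has $\bar q$-mass at most $me^h/(1-m+me^h)$. Maximizing the difference over $m$ gives $d_{\rm tv}(\bar q,p_\tau)\le\tanh(h/4)$. Since $\int p_\tau e^{\bar X}\ge1$,

$$3\varepsilon<d_{\rm tv}(q_\tau,\bar q)\le\int p_\tau|e^{X_\tau}-e^{\bar X}|\le\varepsilon+\int p_\tau(e^{X_\tau}-e^h)_+ .$$

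Because $\theta$ is central, (6) gives $X_\tau\le M^*+\gamma(1+y^2)$ with $\gamma:=B(\bar\omega+2\sqrt{\bar\omega})$. Consequently

$$2\varepsilon<C_\varepsilon\int e^{-c_0y^2}\Big[e^h\big(e^{\gamma(1+y^2)}-1\big)+e^{\gamma(1+y^2)}e^{M^*}\mathbb I(M^*>h)\Big]\mathrm dy .$$

Choose $\bar\omega$ so small that the first term contributes at most $\varepsilon$, that $\gamma\le c_0/2$, and that $B\bar\omega/\zeta\le c_0/4$. Then (8) and Markov's inequality give

$$\mathsf P(A_r)\le C\int_{\omega_r(\theta)\le\bar\omega}\int e^{-c_0y^2/2}\,\mathsf E_\theta\big[e^{M^*}\mathbb I(M^*>h)\big]\,\mathrm dy\,\mathrm d\theta. \tag{9}$$

*Step 3: summation.* By Hölder's inequality and (2), the expectation in (9) is at most $3e^{Bw/\zeta}\,\mathsf P_\theta(M^*>h)^{1-\zeta}$.

Apply the exponential maximal inequality with parameter $t:=\min\{h/(I_+w),k\}$. Since $|ta_i|\le k2^{1-k}$, Lemma 1 gives $\psi_i(\pm ta_i)\le(1+\zeta)I_+t^2a_i^2/2$ once $k$ exceeds a constant. For such $k$ we get $\mathsf P_\theta(M^*>h)\le2e^{-(1-\zeta)th/2}$. Thus, for all $k$,

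$$\mathsf P_\theta(M^*>h)^{1-\zeta}\le C\big(e^{-\beta'/W(k,r)}+e^{-ck}\big).$$

For fixed $y$, the set of $\theta$ with $k_r(\theta,\theta+2^{-r}y)=k$ has measure at most $(1+|y|)2^{k-r}$. Substituting in (9),

$$\sum_r\mathsf P(A_r)\le C\sum_{0\le k\le r}2^{k-r}\big(e^{-\beta'/W(k,r)}+e^{-ck}\big),$$

which is finite by Lemma 9. □

### B. Lower Bounds

For $b\in(0,1)$, let $J_r(b):=\log q_{N_r}(b+)-\log q_{N_r}(b-)$ be the jump at $b$ at the end of level $r$. It is zero unless $b$ is a grid point of level $r$. If $b$ is a grid point of level $k\le r$, then

$$J_r(b)-J_{k-1}(b)=\sum_{N_{k-1}<i\le N_r}\big[\lambda_i(b+\tfrac{\delta_i}2)-\lambda_i(b-\tfrac{\delta_i}2)\big]. \tag{10}$$

If also $|b-\theta|\le2^{-r}$, then

$$\Big|J_r(b)-J_{k-1}(b)-\sum_{N_{k-1}<i\le N_r}\delta_is_i\Big|\le2B\,V(k,r). \tag{11}$$

**Lemma 12.** *Fix $\theta\in(0,1)$ and $h,K>0$. Let $r_j\to\infty$, and let $b_j$ be a grid point of level $r_j$ with $|b_j-\theta|\le2^{-r_j}$. Put*

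$$\mathcal E_j:=\big\{|J_{r_j}(b_j)|\ge h,\ \ |S_{N_{r_j}}|\le K2^{r_j}\big\}.$$

1) *$\mathsf P_\theta$-almost surely, if infinitely many $\mathcal E_j$ occur, then $\limsup_n\Delta_n\ge\tanh(h/4)$.*
2) *If $\mathsf P_\theta(\mathcal E_j)\not\to0$, then $\Delta_n\not\to0$ in $\mathsf P_\theta$-probability.*

*Proof.* Drop the index $j$, write $N:=N_r$, and condition on a history in $\mathcal E_j\in\mathcal F_N$. By symmetry, suppose $J_r(b)\ge h$. Let $m_*:=1/(1+e^{h/2})$, and let $z_*$ be the $m_*$-quantile of the standard normal law.

Fix a small $\varepsilon$, then a large $H$, and then let $r$ be large. Let $U^-$ and $U^+$ be the intervals of length $2^{-r}/\sqrt H$ immediately to the left and right of $b$, and let $U$ be their union.

*Step 1: the posterior straddles $b$.* Let $\tau_0$ be the first time with $\mathcal I_n\ge H^24^r$, and let $\tau$ be the first multiple of $4^r$ that is at least $\tau_0$. Then $N<\tau_0\le\tau\le C_H4^r$ for a constant $C_H$.

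Put $\xi:=(S_{\tau_0}-S_N)/(H2^r)$. For each $t$, Lemma 1 gives $\sum_{N<i\le\tau_0}\psi_i(t/(H2^r))=t^2/2+o(1)$ uniformly. By optional stopping, the conditional moment generating function of $\xi$ tends to $e^{t^2/2}$. So $\xi$ is asymptotically standard normal, uniformly over histories.

Consider

$$Z_n:=\sqrt{\mathcal I_n}\,(\widehat\theta_n-b)=\frac{S_n+\mathcal I_n(\theta-b)}{\sqrt{\mathcal I_n}} .$$

We have $Z_{\tau_0}=(1+o(1))\xi+\mu+o(1)$, where $\mu$ is $\mathcal F_N$-measurable and $|\mu|\le K+H$. Hence $|Z_{\tau_0}-z_*|\le\varepsilon$ has conditional probability bounded below, uniformly in large $r$.

Given $\mathcal F_{\tau_0}$, Chebyshev's inequality gives $|S_\tau-S_{\tau_0}|\le\sqrt{2B}\,2^r$ with probability at least $1/2$. When both events occur, $Z_\tau-Z_{\tau_0}=O(1/H)$. Each of $U^\pm$ is at least $\sqrt H$ standard deviations of $\varphi_\tau$ long. So, for large $H$,

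$$\varphi_\tau(U^+)=m_*+O(\varepsilon),\qquad\varphi_\tau(U^-)=1-m_*+O(\varepsilon). \tag{12}$$

*Step 2: the jump is the only significant error on $U$.* The only grid point of level $r$ in $U$ is $b$. So on $U$,

$$\log\frac{q_\tau(u)}{p_\tau(u)}=\text{const}+J_r(b)\,\mathbb I(u\in U^+)-\sum_{i\le N}\lambda_i(u)+F(u),$$

where $F(u):=\sum_{N<i\le\tau}[\lambda_i([u]_i)-\lambda_i(u)]$. The sum over $i\le N$ has derivative at most $|S_N|+2BN2^{-r}\le(K+1)2^r$ in absolute value. For large $H$, it varies by at most $\varepsilon$ on $U$.

Next,

$$\eta_r:=\sum_{N<i\le C_H4^r}\delta_i^2\le\sum_{l>r}\min(v_l,C_H4^{r-l})\to0 .$$

As in Lemma 8, $|F(u)|$ is at most $O(\sqrt{\eta_r})$ plus a maximum of the form (2) with $w=\eta_r$. Hence, with conditional probability tending to one,

$$C_0\sqrt{C_H}\;2^r\int_U|e^F-1|\,\mathrm du\le\varepsilon. \tag{13}$$

*Step 3: conclusion.* Let $A_j$ be the event that $\mathcal E_j$, (12) and (13) hold, with the two sides exchanged in (12) if the jump is negative. We have shown that $\mathsf P_\theta(A_j\mid\mathcal F_{N_{r_j}})\ge c$ on $\mathcal E_j$ for large $j$.

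Suppose that $A_j$ occurs, that (3) holds at time $\tau$, and that $d_{\rm tv}(p_\tau,\varphi_\tau)\le\varepsilon$. Then $\int_Up_\tau|e^F-1|\le\varepsilon$, and

$$\frac{q_\tau(U^+)}{q_\tau(U^-)}\ge e^h\frac{m_*}{1-m_*}-O(\varepsilon)=e^{h/2}-O(\varepsilon),$$

with constants depending only on $h$. It follows that $q_\tau(U^-)\le m_*+O(\varepsilon)$, and so

$$\Delta_\tau\ge p_\tau(U^-)-q_\tau(U^-)\ge1-2m_*-O(\varepsilon)=\tanh(h/4)-O(\varepsilon).$$

By Lévy's zero–one law, $\mathsf P_\theta(\bigcup_{j\ge m}A_j\mid\mathcal F_n)$ converges to the indicator of that union. If infinitely many $\mathcal E_j$ occur, the limit is at least $c$ for every $m$, so infinitely many $A_j$ occur. Proposition 2 now gives 1). Claim 2) follows because $\tau$ takes one of at most $C_H$ deterministic values, all at least $4^r$. □

**Lemma 13.** *Let $b\in(0,1)$ be a grid point of level $k\le r$ with $|b-\theta|\le2^{-r}$, and let $V:=V(k,r)$. Then*

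$$\mathsf P_\theta\big(J_r(b)-J_{k-1}(b)\le-aV\big)\ge(1-e^{-aV/2})^2e^{-7BV}.$$

*Proof.* Let $\mathsf Q$ be the law obtained by replacing $\theta$ with $b-\delta_i/2$ in (1) for $N_{k-1}<i\le N_r$. Denote the sum (10) by $J$. Part 2) of Lemma 1 gives $\mathsf E_{\mathsf Q}e^{J/2}\le e^{-aV}$, so $\mathsf Q(J\le-aV)\ge1-e^{-aV/2}$.

Since $|b-\delta_i/2-\theta|\le3\delta_i/2$, the same lemma gives $\mathsf E_\theta(\mathrm d\mathsf Q/\mathrm d\mathsf P_\theta)^2\le e^{7BV}$. The claim follows by Cauchy–Schwarz. □

**Lemma 14.** *$\mathsf P$-almost surely, $\limsup_n\Delta_n\ge\tanh\sqrt{I_-\beta/8}$.*

*Proof.* We may assume $\beta>0$. Fix $0<h<h'$ and $\beta'$ with $h'^2/(2I_-)<\beta'<\beta$, and put $\varepsilon:=(h'-h)/3$. By Proposition 7, we may fix $\theta$ with $\sum_Re^{-\beta'/V(R)}=\infty$.

*Step 1: choosing the levels.* There are initial segments $[k_j,r_j]$ of distinct runs, with $2\le k_1<k_2<\cdots$, whose weights $V_j:=V(k_j,r_j)$ satisfy

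$$V_j\to0,\qquad V_j\ge1/k_j,\qquad\sum_je^{-\beta'/V_j}=\infty .$$

Indeed, if $V(R)\to0$, take whole runs. Otherwise infinitely many runs have $V(R)\ge\eta$ for some $\eta>0$. Cut the $j$th of these as soon as its weight reaches $\min\{\eta,(\log(j+1))^{-1/2}\}$, and recall that $v_k\to0$. In both cases, discard the segments with $V_j<1/k_j$. This removes at most $\sum_ke^{-\beta'k}$ from the series.

Let $b_j$ be the grid point within $2^{-r_j}$ of $\theta$ that first appears at level $k_j-1$.

*Step 2: the probability of a large jump.* Drop the index $j$ from $k_j$, $r_j$ and $V_j$, and let sums range over $N_{k-1}<i\le N_r$. Define

$$G_j:=\Big\{\sum\delta_is_i\ge h'-\varepsilon,\ \ \Big|\sum s_i\Big|\le(h'+1)2^r\Big\}.$$

Given $\mathcal F_{N_{k-1}}$, let $\mathsf Q$ have density $\exp\sum[t_is_i-\psi_i(t_i)]$ with respect to $\mathsf P_\theta$, where $t_i:=h'\delta_i/(I_iV)$. These parameters are predictable, and $t_i\le Ck2^{-k}\to0$.

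By Lemma 1, under $\mathsf Q$ the score $s_i$ has conditional mean $(1+o(1))h'\delta_i/V$ and conditional variance at most $2B$. Since $V\to0$ and $2^{-r}\le\delta_i$, Chebyshev's inequality gives $\mathsf Q(G_j)\to1$.

The log-density is the sum of a $\mathsf Q$-martingale with variance $O(1/V)$ and the drift

$$\big(\tfrac12+o(1)\big)\sum I_it_i^2\le(1+o(1))\frac{h'^2}{2I_-V}.$$

With $\mathsf Q$-probability tending to one, it is therefore at most $\beta''/V$ for a fixed $\beta''<\beta'$. Thus, for large $j$ and every history,

$$\mathsf P_\theta(G_j\mid\mathcal F_{N_{k_j-1}})\ge\tfrac12e^{-\beta''/V_j}\ge\pi_j:=e^{-\beta'/V_j}.$$

*Step 3: infinitely many large jumps.* Let

$$D_j:=\big\{|J_{k_j-1}(b_j)|\le\varepsilon,\ \ |S_{N_{k_j-1}}|\le2^{k_j}\big\}.$$

The jump here involves only level $k_j-1$, so $\mathsf P_\theta(D_j)\to1$ by (2) and (11). Hence $\sum_{j\le m}\pi_j\mathbb I(D_j^c)/\sum_{j\le m}\pi_j\to0$ in mean, and so $\sum_j\pi_j\mathbb I(D_j)=\infty$ almost surely.

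The segments are disjoint, so Lévy's lemma shows that infinitely many of the events $D_j\cap G_j$ occur. By (11), for large $j$ each implies the event $\mathcal E_j$ of Lemma 12 with $K=h'+2$. Apply that lemma and let $h\uparrow\sqrt{2I_-\beta}$. □

### C. The Main Theorem

Proposition 5 excludes every form of convergence when (4) fails. The following theorem covers all other schedules.

**Theorem 15.** *Suppose $\kappa_n/\sqrt n\to\infty$.*

1) *$\mathsf E\Delta_n\to0$, and the means of $q_n$ and $p_n$ differ by $o(n^{-1/2})$ in $\mathsf P$-probability.*
2) *For $\theta\in(0,1)$, $\Delta_n\to0$ in $\mathsf P_\theta$-probability if and only if $\theta$ is not dyadic and $V(R)\to0$ along its runs.*
3) *$\mathsf P$-almost surely, with $\tanh\infty=1$,*

$$\tanh\sqrt{I_-\beta/8}\ \le\ \limsup_{n\to\infty}\Delta_n\ \le\ \tanh\sqrt{I_+\beta/8}.$$

*In particular, $\Delta_n\to0$ with probability one if $\beta=0$, and with probability zero otherwise. If every $f_n$ has Fisher information $I$, the upper limit equals $\tanh\sqrt{I\beta/8}$.*

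*Proof.* By Lemma 9, every sequence of blocks has a subsequence along which $\omega_r(\theta)\to0$ for almost every $\theta$. Lemma 10 and bounded convergence then give 1). The same two lemmas give sufficiency in 2), and Lemmas 11 and 14 give 3).

It remains to prove necessity in 2). Note that $2^{-r}S_{N_r}\to0$ in probability, since $N_r=o(4^r)$.

Suppose first that $\theta$ is not dyadic and that infinitely many runs have $V(R)\ge\eta>0$. Take such a run starting at a large position $k+1$, and let $b$ be the associated grid point, which first appears at level $k$. Choose $r$ in the run with $\eta\le V(k,r)\le\eta+1$. Since $J_{k-1}(b)=0$, Lemma 13 gives $\mathsf P_\theta(|J_r(b)|\ge a\eta)\ge c$. By Lemma 12, $\Delta_n\not\to0$ in probability.

Now let $\theta$ be dyadic. By Lemma 12 with $b_j=\theta$, convergence would force $J_r(\theta)\to0$ in probability. If $\sum v_j<\infty$, this contradicts Lemma 13 with $k$ the level at which $\theta$ first appears, because $V(k,r)$ then has a finite positive limit. If $\sum v_j=\infty$, it contradicts Lemma 13 along intervals with $k\to\infty$ and $1\le V(k,r)\le2$. □

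## V. Explicit Schedules and a Modified Filter

### A. Growth Thresholds

**Corollary 16.** *Suppose every $f_n$ has Fisher information $I$. Let $A>0$, and for large $n$ let $\kappa_n$ be the least power of two that is at least $A\sqrt n\log\log n$. Then, $\mathsf P$-almost surely,*

$$\limsup_{n\to\infty}\Delta_n=\tanh\left(\frac1A\sqrt{\frac{3I}{128\log2}}\right).$$

*Proof.* Suppose that $v_k\le\alpha/\log^2k$ for large $k$. By the inequality of arithmetic and geometric means, the term of (5) with $r=k+l-1$ is at most

$$2\exp\Big(-l\log2-\frac{\varepsilon\log^2k}{\alpha l}\Big)\le2k^{-2\sqrt{\varepsilon\log2/\alpha}} .$$

The terms with $l>\log^2k$ are summable because of the factor $2^{-l}$. Hence

$$\beta\le\alpha/(4\log2). \tag{14}$$

If $v_k\sim\alpha/\log^2k$, the term with $l\sim\sqrt{\varepsilon/(\alpha\log2)}\,\log k$ equals $k^{-2\sqrt{\varepsilon\log2/\alpha}+o(1)}$. So in that case (14) is an equality.

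For the given schedule, $N_k\sim4^k/(A\log k)^2$ and $v_k=4^{-k}(N_k-N_{k-1})$. Thus $\alpha=3/(4A^2)$, and Theorem 15 gives the formula. □

**Corollary 17.** *For each of the following, the stated convergence holds if $\kappa_n/g(n)\to\infty$ and fails if $\kappa_n=O(g(n))$.*

1) *$\Delta_n\to0$ in $\mathsf P_\theta$-probability for almost every $\theta$, with $g(n)=\sqrt{n\log\log n}$.*
2) *$\Delta_n\to0$ $\mathsf P$-almost surely, with $g(n)=\sqrt n\log\log n$.*

*Moreover, $\Delta_n\to0$ in $\mathsf P_\theta$-probability at every non-dyadic $\theta$ if and only if $\sum_n\kappa_n^{-2}<\infty$.*

*Proof.* Each of the sufficient conditions implies (4), and by Proposition 5 we may also assume (4) for the converses. Write $g(n)=\sqrt n(\log\log n)^{p/2}$, with $p=1$ or $p=2$.

Suppose $\kappa_n/g(n)\to\infty$. If $v_k>0$, then $n=N_k$ has $\kappa_n=2^k$ and $v_k\le n/\kappa_n^2$. Either $n\le2^k$ or $\log\log n\ge\log k-1$, so $v_k=o((\log k)^{-p})$. For $p=2$, (14) gives $\beta=0$. For $p=1$, the Borel–Cantelli lemma shows that, for almost every $\theta$, a run starting at a large position $k$ has length at most $2\log_2k$. Hence $V(R)\to0$.

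Suppose $\kappa_n=O(g(n))$. Considering $n=N_k+1$ shows that

$$\sum_{j\le k}4^{j-k}v_j=4^{-k}N_k\ge c(\log k)^{-p}$$

for large $k$. Sum this over $m<k\le m+l$, where $l:=\lfloor\frac14\log_2m\rfloor$. The sum is at most $\frac43V(m-l,m+l)+C4^{-l}$, so for large $m$,

$$V(m-l,m+l)\ge c(\log m)^{1-p}.$$

For $p=2$, the corresponding term of (5) is at least $m^{-1/2-\varepsilon/c}$, so $\beta>0$. For $p=1$, note that the digits in $[m-l,m+l]$ are all equal with probability $4^{-l}\ge m^{-1/2}$. Along large perfect squares $m$, these events are independent and their probabilities have infinite sum. So $V(R)\not\to0$ for almost every $\theta$.

Finally, $\sum\kappa_n^{-2}=\sum v_k$. If this sum is finite, then $V(R)\to0$ for every non-dyadic $\theta$. If it is infinite, cut the positions into consecutive intervals of weight at least one, and take a $\theta$ with these intervals as its runs. □

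### B. Splitting with Interpolation

The losses above come from copying a cell's height to its halves. Consider the following modification.

Store log-weights at the cell centers and at two extra nodes, $-\delta_n/2$ and $1+\delta_n/2$. Each measurement adds the value of $\lambda_n$ at every node. At each doubling, assign values to the new nodes by linear interpolation between the old ones. The weights are $3/4$ and $1/4$, so this is Chaikin's subdivision rule [14] applied on the log scale. Let $q_n^\sharp$ be the normalized histogram with these log-weights.

**Theorem 18.** *For every $\theta\in(0,1)$, $d_{\rm tv}(q_n^\sharp,p_n)\to0$ $\mathsf P_\theta$-almost surely if and only if $\kappa_n/\sqrt n\to\infty$.*

*Proof.* Necessity is Proposition 5. For sufficiency, note that the stored values are linear in $\lambda_1,\dots,\lambda_n$. We follow the contribution of a single $\lambda_i$ through its slopes across the gaps between adjacent nodes.

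At time $i$, each slope is an average of $\lambda_i'$ over its gap. After a doubling, each new slope is either an old slope or the mean of two adjacent old slopes. The midpoints of the old gaps used lie within half an old spacing of the new midpoint. Summing these displacements, every later slope is an average of values of $\lambda_i'$ within $3\delta_i/2$ of the midpoint of its gap. It therefore differs from $\lambda_i'$ by at most $2B\delta_i$ throughout that gap.

Let $T_n$ be the stored log-weight minus $\sum_{i\le n}\lambda_i$. By the preceding paragraph, $T_n$ is Lipschitz on the nodes with constant $2B\sum_{i\le n}\delta_i=o(\sqrt n)$. For large $n$,

$$q_n^\sharp(u)\propto\mathcal I_n^{-1/2}\,p_n([u]_n)\exp\big(T_n([u]_n)-T_n([\widehat\theta_n]_n)\big).$$

In the variable $z=\sqrt{\mathcal I_n}(u-\widehat\theta_n)$, the exponent is $o(1)(1+|z|)$ and the cell width tends to zero. By Proposition 2, the right side almost surely converges pointwise to the standard normal density, and it is eventually bounded by $Ce^{-cz^2}$. Dominated convergence completes the proof. □

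## VI. Conclusions and Future Work

The histogram filter of [1], with its floor removed, recovers the whole posterior almost surely with slightly more than $\sqrt n\log\log n$ cells, and this order cannot be lowered. A histogram computed directly from the exact posterior needs only $\kappa_n\gg\sqrt n$. The difference is due to jumps inherited from coarser partitions. The same jumps prevent convergence at a parameter such as $\theta=1/2$ under every schedule, including the exponential one. Interpolating when cells are split removes both defects.

Our results are asymptotic, and the factor $\log\log n$ will be small over practical horizons. We have also assumed a scalar parameter, a deterministic schedule, and noise whose scale stays bounded below. In several dimensions, jumps along different axes meet at the corners of cells, and we do not know how this changes the constant in Corollary 16. Sensors whose noise vanishes as a robot approaches its target also remain open.

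## References

[1] A. De, A. Ribeiro, W. Moran, and D. E. Koditschek, "Convergence of Bayesian histogram filters for location estimation," in *Proc. IEEE Conference on Decision and Control*, 2013.

[2] S. Thrun, W. Burgard, and D. Fox, *Probabilistic Robotics*. MIT Press, 2005.

[3] D. S. Kalogerias and A. P. Petropulu, "Grid based nonlinear filtering revisited: Recursive estimation & asymptotic optimality," arXiv:1604.02631, 2016.

[4] A. Bhattacharya and S. Wilson, "Sequential Bayesian inference for static parameters in dynamic state space models," arXiv:1408.4559, 2014.

[5] R. Tipireddy and N. Wiebe, "Bayesian phase estimation with adaptive grid refinement," arXiv:2009.07898, 2020.

[6] J. Lee, J. Choi, and M. Chae, "Online Bernstein–von Mises theorem," 2026.

[7] J. Lee, J. Choi, D. Kim, and M. Chae, "Bayesian online learning in the one-pass regime: Frequentist validity and uncertainty quantification," arXiv:2604.27442, 2026.

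[8] I. Ohn, "Fast rates in Bayesian online learning with approximate posteriors," arXiv:2608.25706, 2026.

[9] D. Blackwell and L. Dubins, "Merging of opinions with increasing information," *The Annals of Mathematical Statistics*, vol. 33, no. 3, pp. 882–886, 1962.

[10] A. N. Frolov, "On asymptotic behaviour of increments of sums over head runs," *Zapiski Nauchnykh Seminarov POMI*, vol. 260, pp. 263–277, 1999.

[11] Yu. V. Prokhorov, "Some remarks on the strong law of large numbers," *Theory of Probability and Its Applications*, vol. 4, 1959.

[12] D. Reeb, M. J. Kastoryano, and M. M. Wolf, "Hilbert's projective metric in quantum information theory," arXiv:1102.5170, 2011.

[13] J. L. Doob, *Stochastic Processes*. Wiley, 1953, ch. VII.

[14] G. M. Chaikin, "An algorithm for high-speed curve generation," *Computer Graphics and Image Processing*, vol. 3, pp. 346–349, 1974.
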